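# Boosting Variational Inference With Corrective Steps Can Be Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrective variants of Boosting Variational Inference remove poor components from the mixture. Their known convergence bounds are as good as those of the uncorrected algorithm, so removal appears to be free. We show that it can cost exponentially many iterations. The components are unit-covariance Gaussians with means in a planar disc of radius $R$, and the target is strongly log-concave with condition number arbitrarily close to one. Uncorrected backtracking reaches any fixed accuracy in $O(R^4)$ iterations. The away-step, blended pairwise and pruned fully corrective methods make essentially no progress for $2^{\Omega(R^{1/7})}$ iterations, under every descent rule for the step-size. We also give an acceptance test that permits a correction in every round and retains the polynomial bound for all targets.

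## 1 Introduction

Variational Inference (VI) approximates a posterior $p$ by minimizing
$$F(q)=D^{KL}(q\,\|\,p)$$
over a tractable family $\mathcal Q$. Boosting VI minimizes $F$ over mixtures from $\mathcal Q$, adding one component at a time. Each addition requires solving a VI problem, so the number of additions is the main cost.

Dresdner et al. [2021] choose the mixture weights by backtracking on the local curvature of $F$. They use this to build corrective algorithms, notably an away-step method, which save memory by downweighting and removing earlier components. Their work suggests a question: *can removing bad components make boosting slower?*

Curvature bounds give no reason to think so. The number of removals is at most the number of components ever introduced, so the usual analysis loses only a constant factor. For Gaussian components, however, the curvature is exponentially large, and these bounds leave room for an exponential difference between the algorithms. We prove that this difference occurs.

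Our **main contributions** are:

1. An exponential lower bound for corrective boosting at constant accuracy, in dimension two, started from the best single-component approximation. It covers exact line-search and approximate backtracking.
2. A nearly sharp measure of how bad the retained components must be. On our targets, a polynomial-time descent method that forgets removed components must at some point tolerate an away gap of order $R^2/\log^6R$. No away gap exceeds $R^2/2+1$.
3. A guard on corrections under which boosting converges at rate $O(R^{d+2}/t)$ in fixed dimension $d$.

## 2 Related work

Boosting VI was introduced by Guo et al. [2016] and Miller et al. [2017], and analyzed as a Frank-Wolfe method by Locatello et al. [2018a; 2018b]. Campbell and Li [2019] show that its component selection can degenerate or stall when variances are free. Our variances are fixed, so that failure does not arise.

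Curvature- and smoothness-based rates for corrective Frank-Wolfe methods are due to Lacoste-Julien and Jaggi [2015], Pedregosa et al. [2020] and Tsuji et al. [2021]. Table 1 compares bounds of that type with ours.

| Method | Curvature bound | This paper |
|---|---|---|
| No corrections, backtracking | $e^{O(R^2)}$ | $O(R^4)$ |
| Away-step | $e^{O(R^2)}$ | at least $2^{\Omega(R^{1/7})}$ |
| Blended pairwise | $e^{O(R^2)}$ | at least $2^{\Omega(R^{1/7})}$ |
| Fully corrective with pruning | $e^{O(R^2)}$ | at least $2^{\Omega(R^{1/7})}$ |
| Guarded corrections | – | $O(R^4)$ |

*Table 1: Worst-case number of iterations to reach a small fixed accuracy in the plane.*

The closest lower bound we know is that of De Loera et al. [2018] for Wolfe's minimum-norm-point method. They also double the running time recursively by making discarded points re-enter. Their bound concerns exact termination in growing dimension, under the minimum-norm insertion rule. Similar recursions go back to Klee and Minty [1972] and appear in greedy local search [Kaznatcheev and Vazquez Alferez, 2025]. We know of no earlier example in which corrections slow Frank-Wolfe superpolynomially at constant accuracy.

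Our upper bound uses a logarithmic potential weighted by the envelope of the family [Shtarkov, 1987]. Related potentials appear in width-independent packing algorithms [Garg and Könemann, 2007] and in the coverability analysis of Xie et al. [2023].

## 3 Boosting Variational Inference

**Notation:** Let $s_m$ be the density of $\mathcal N(m,I_d)$, let $\varphi=s_0$, and let
$$\mathcal Q_R=\{s_m:|m|\le R\}.$$
Write $\langle f_1,f_2\rangle=\int f_1f_2$, and let $F^*$ be the infimum of $F$ over finite mixtures $q=\sum_uw_us_u$ from $\mathcal Q_R$. The *support* of $q$ is the set of means with $w_u>0$. The *score* of a mean $m$ is
$$\pi_q(m)=\langle s_m,\ln(q/p)\rangle,\qquad\text{so that}\qquad F(q)=\sum_uw_u\pi_q(u).$$

**Selecting a component:** The *oracle* returns a mean of least score. All components have the same entropy, so this coincides with the residual problem $\arg\min_sD^{KL}(s\,\|\,p/q)$ used by Dresdner et al. A *forward step* replaces $q$ by $(1-\gamma)q+\gamma s_m$, where $m$ is the oracle's output.

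**Gaps:** The Frank-Wolfe gap, the worst score and the away gap are
$$g(q)=F(q)-\min_{|m|\le R}\pi_q(m),\qquad W(q)=\max_{u\in\operatorname{supp}q}\pi_q(u),\qquad g^A(q)=W(q)-F(q).$$

## 4 Correcting the Mixture

The corrective methods we study add a component only when $g^A\le g$ (Appendix A). They therefore deal with high-scoring components before bringing in new ones. The following definition isolates this property.

**Definition.** A *$K$-corrected run* is a finite or infinite sequence of mixtures $q_t$, with oracle outputs $m_t$, such that

- (i) $\operatorname{supp}q_{t+1}\subseteq\operatorname{supp}q_t\cup\{m_t\}$;
- (ii) $W(q_t)\le K$.

The weights are otherwise arbitrary. Condition (i) says that a removed component can return only through the oracle.

To see how (ii) can hurt, add to $\varphi$ a component at a distant point $x$ with weight $e^{-|x|^2/2}$. This barely changes $F$. Yet it multiplies the density at $y$ by about $1+e^{x\cdot(y-x)}$, so it *shields* the half-plane beyond $x$. The oracle stops visiting that half-plane, and components inside it acquire large scores and are removed.

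Shielding is not transitive. Removing a shielded component can expose points that $x$ does not shield, and the oracle must then revisit them. We arrange $n$ triples of points so that filling one triple forces the next to be filled twice.

### 4.1 Guarding the corrections

The remedy is to charge a correction for the coverage it destroys. Define
$$\bar s=\sup_{|m|\le R}s_m,\qquad S=\int\bar s,\qquad r=\bar s/S,\qquad \Phi(q)=\langle r,\ln(q/\varphi)\rangle .$$
The density $r(z)\propto e^{-(|z|-R)_+^2/2}$ is explicit, and $\Phi$ does not involve the target.

**Algorithm 1 (guarded boosting).** For $t=0,1,\dots$:

1. Compute $m_t$ and $g_t=g(q_t)$. Stop if $g_t=0$.
2. Take the first $\gamma_t\in\{\frac12,\frac14,\dots\}$ for which $q'=(1-\gamma_t)q_t+\gamma_ts_{m_t}$ satisfies $F(q')\le F(q_t)-\gamma_tg_t/2$.
3. Let any corrective procedure propose a mixture $\tilde q$. Set $q_{t+1}=\tilde q$ if
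$$F(q')-F(\tilde q)\ \ge\ \frac{g_t}{R^2}\max\{0,\ \Phi(q')-\Phi(\tilde q)\},$$
and set $q_{t+1}=q'$ otherwise.

Step 2 is the sufficient decrease test of Pedregosa et al. and Dresdner et al., with exact evaluations and the curvature estimate restarted at $2g_t$. Always proposing $\tilde q=q'$ gives uncorrected backtracking.

## 5 Convergence Analysis

Our main result is the following lower bound. All proofs are in Appendix B.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\theta\le1/10$, let $n\ge n_0(\theta)$, and let $R\ge n^7$. There is an even density $p$ on $\mathbb R^2$ with*
$$|\ln(p/\varphi)|\le10\theta,\qquad(1-5\theta)I\preceq-\nabla^2\ln p\preceq(1+5\theta)I,$$
*such that every $K$-corrected run with $q_0=\varphi$ and $K=cR^2/n^6$ satisfies*
$$F(q_t)\ \ge\ F(q_0)-\frac1R\ \ge\ F^*+\frac{\theta^2}{200}\qquad\text{for all }t\le2^n.\tag{1}$$
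*This remains true if the oracle has additive error at most $n^{-2}$.*

The function $m\mapsto F(s_m)$ is even and convex, so $\varphi$ is the solution of ordinary VI over $\mathcal Q_R$.

**Corollary 2.** *On this target, starting from $\varphi$, the iterates of the following methods satisfy (1):*

- *(a) the away-step method, with any feasible step-sizes such that each forward step either has $\gamma\le1/5$ or increases $F$ by at most $R^2/100$;*
- *(b) any descent method that reweights its current components and adds the oracle's output only when $g^A\le g$. This includes the blended pairwise method and the fully corrective method with pruning.*

Part (a) covers every descent rule. It also covers the approximate backtracking of Dresdner et al. with bounded tolerances $\varepsilon_t$, since an accepted step raises $F$ by $O(\varepsilon_t)$. Their fallback step $2/(t+2)$ is covered from $t=8$ onward.

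**Theorem 3.** *Let $R\ge1$, and let $p$ be a positive density on $\mathbb R^d$ such that $|\ln p|$ grows at most polynomially. For any initial mixture, any proposals, and $0<\varepsilon<F(q_0)-F^*$, Algorithm 1 reaches $F(q_t)-F^*\le\varepsilon$ within*
$$\frac{C_dR^{d+2}}{\varepsilon}+8\left\lceil\log_2\frac{F(q_0)-F^*}{\varepsilon}\right\rceil$$
*rounds, where $C_d$ depends only on $d$.*

Taking $n=\lfloor R^{1/7}\rfloor$ and $d=2$ gives the last column of Table 1.

### 5.1 Discussion

**Bad components are necessary.** Fix $b>0$ and take $n=\lceil b\log_2R\rceil$ in Theorem 1. A method that satisfies (i) and reaches error below $\theta^2/200$ within $R^b$ rounds must at some time have $W=\Omega(R^2/\log^6R)$. For a descent method $F\le1$, so the away gap is equally large. This is sharp up to the logarithmic factor, because every score on this target is at most $D^{KL}(s_m\|p)\le R^2/2+1$.

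**Forgetting is necessary.** Suppose the fully corrective method keeps every past mean as a candidate, even at weight zero. A standard packing argument then applies. For $j<t$ we have
$$g(q_t)\le\pi_{q_t}(m_j)-\pi_{q_t}(m_t),\qquad 0\le\pi_{q_j}(m_t)-\pi_{q_j}(m_j).$$
The function $\pi_{q_t}-\pi_{q_j}$ is $2R$-Lipschitz by (4) below, so adding gives $g(q_t)\le2R|m_j-m_t|$. Hence at most $(1+4R^2/\varepsilon)^d$ rounds have gap above $\varepsilon$. For this method, it is discarding the zero-weight components that turns a polynomial bound into an exponential one.

**Limitations:** The lower bound is an asymptotic worst-case statement with unoptimized constants and exponent. We report no experiments. Corollary 2 assumes that the gaps and the away component are computed exactly, and Theorem 3 assumes exact evaluations. The plain pairwise variant, also considered by Dresdner et al., can add a component while $g^A>g$, and our lower bound does not cover it.

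## 6 Conclusion

A component of negligible weight and very poor score can still be useful, because it keeps the oracle out of regions where no progress is available. Removing such components can make Boosting VI exponentially slower, even on a nearly Gaussian planar target. Charging each correction for its loss of coverage prevents this. The complexity of the plain pairwise variant and the one-dimensional case remain open.

## A Corrective Variants

The *away-step* method takes a forward step if $g^A\le g$. Otherwise it picks a support point $v$ of largest score and moves to $q+\gamma(q-s_v)$, with $0\le\gamma\le w_v/(1-w_v)$.

The *blended pairwise* method [Tsuji et al., 2021] takes a forward step if $W(q)-\min_{u\in\operatorname{supp}q}\pi_q(u)<g$, which implies $g^A\le g$. Otherwise it transfers weight between two current components. Its steps do not increase $F$.

The *fully corrective method with pruning* minimizes $F$ over mixtures on $\operatorname{supp}q\cup\{m\}$ and discards means of weight zero. The surviving means have equal scores, so $g^A=0$.

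## B Proofs

### B.1 Known facts

For mixtures $q,q'$ and a component $s$,
$$F(q')=F(q)+\langle q'-q,\ln(q/p)\rangle+D^{KL}(q'\|q),\tag{2}$$
$$D^{KL}\big(q+\gamma(s-q)\,\|\,q\big)\le\gamma^2\chi^2(s\|q)<\infty,\tag{3}$$
$$q(z)/\varphi(z)=\sum_uw_ue^{u\cdot z-|u|^2/2}.\tag{4}$$
Finiteness in (3) follows from $\chi^2(s_m\|s_u)=e^{|m-u|^2}-1$ and convexity. Identity (2) gives $g(q)\ge F(q)-F^*$.

In B.2–B.5, $\theta$ is fixed and $n$ is large. All asymptotic estimates are uniform over $R\ge n^7$. Put
$$\rho=10^{-7}n^{-6},\qquad M=\rho R^2/6,\qquad\Delta=M/10,\qquad K=M/20.$$
Then $M=o(R^2)$ and $M/R=\Omega(R^{1/7})=\Omega(n)$. Write $\kappa(x,y)=x\cdot(y-x)$.

### B.2 The point configuration

We use a set $\mathcal X$ of $3n$ points, ordered as
$$a_1\prec b_1\prec c_1\prec a_2\prec\dots\prec c_n.$$
*Level $k$* is $\{a_k,b_k,c_k\}$. Write $x\to y$ in exactly two cases:

- $x\prec y$ and both lie in the same level;
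- $x\in\{a_k,c_k\}$ and $y$ lies in level $k+1$.

**Lemma 4.** *The points can be placed in $\mathbb R^2$ with $0.49R\le|x|\le0.51R$ so that:*

- *(G1) $\kappa(x,y)\ge M$ if $x\to y$;*
- *(G2) $\kappa(x,y)\le-M$ for every other pair of distinct points $x\in\pm\mathcal X$, $y\in\mathcal X$;*
- *(G3) $\kappa(x,y')\ge\kappa(x,y)+M$ if $x$ is in level $k$ and $y'\prec y$ are in level $k+1$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $\kappa(x,y)=|x|^2(\operatorname{Re}(y/x)-1)$. Let $\nu_k=2n+k$ and $\tau_k=8(n+1-k)$. Define a spiral by
$$P_1=R/2,\qquad P_{k+1}=(1+i/\nu_k)P_k.$$
Assign two numbers to each point of level $k$:

| $x$ | $a_k$ | $b_k$ | $c_k$ |
|---|---|---|---|
| $\alpha_x$ | $1$ | $0$ | $-\tau_k$ |
| $\beta_x$ | $7-\tau_k$ | $2$ | $7-\tau_k$ |

Set
$$\zeta_x=(\nu_k\beta_x-\nu_{k-1}\alpha_x)+i\,\nu_k\nu_{k-1}(\beta_x-\alpha_x),\qquad x=P_ke^{\rho\zeta_x}.$$
Then $|\zeta_x|\le200n^3$, and
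$$\operatorname{Re}[(1+i/\nu_{k-1})\zeta_x]=\alpha_x,\qquad\operatorname{Re}[(1+i/\nu_k)\zeta_x]=\beta_x.\tag{5}$$
All points have modulus $(1+o(1))R/2$ and argument in $[-o(1),\frac12+o(1)]$. Their pairwise inner products are therefore positive, and $\kappa(-x,y)\le-|x|^2\le-M$ for $x,y\in\mathcal X$. Also $0.8\rho|x|^2\ge M$.

Let $x$ be in level $k$ and $y$ in level $l$. Since $|P_l/P_k|\le2$ and $|e^w-1-w|\le|w|^2$ for $|w|\le1$,
$$\Big|\frac yx-\frac{P_l}{P_k}\big(1+\rho(\zeta_y-\zeta_x)\big)\Big|\le2\rho^2(400n^3)^2\le\frac\rho{10}.\tag{6}$$

*Case $l=k$.* By (6), $\operatorname{Re}(y/x)-1$ is within $\rho/10$ of $\rho\operatorname{Re}(\zeta_y-\zeta_x)$. We have
$$\operatorname{Re}\zeta_{a_k}<0,\qquad\operatorname{Re}\zeta_{b_k}=2\nu_k,\qquad\operatorname{Re}\zeta_{c_k}=7\nu_k-\tau_k\ge3\nu_k.$$
This gives (G1) and (G2) within a level.

*Case $l=k+1$.* By (5) and (6), $\operatorname{Re}(y/x)-1$ is within $\rho/10$ of $\rho(\alpha_y-\beta_x)$. For $x\in\{a_k,c_k\}$ we have $\alpha_y-\beta_x\ge-\tau_{k+1}+\tau_k-7=1$. For $x=b_k$ we have $\alpha_y-\beta_x\le-1$. This gives (G1) and (G2). Property (G3) follows from $\alpha_{y'}-\alpha_y\ge1$.

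*Remaining cases.* If $l<k$, then $|P_l/P_k|\le(1+1/(9n^2))^{-1/2}$. For $l\ge k$, the imaginary part of $P_l/P_k$ is nonnegative, so the recursion shows that its real part is nonincreasing in $l$. At $l=k+2$ the real part is $1-1/(\nu_k\nu_{k+1})$. Thus $\operatorname{Re}(P_l/P_k)\le1-1/(20n^2)$ whenever $l\notin\{k,k+1\}$. Since $y/x=P_l/P_k+O(n^{-3})$, (G2) follows. ∎

### B.3 The target

If $x$ is the $j$-th point of $\mathcal X$, put $G_x=G_{-x}=1+j/(3n)$. With $B(z)=2e^{-|z|^2/2}$, define
$$h(z)=-B(z)+\sum_{x\in\pm\mathcal X}G_xB(z-x),\qquad p\propto\varphi\,e^{\theta h}.$$
Gaussian integration gives
$$H(m):=\langle s_m,h\rangle=-e^{-|m|^2/4}+\sum_{x\in\pm\mathcal X}G_xe^{-|m-x|^2/4}.$$

By Lemma 4, the $6n+1$ centres are at mutual distance at least $M/R=\Omega(n)$. At any point, all centres but the nearest therefore contribute $o(1/n)$ in total to $h$, $\nabla^2h$ and $H$. Since $|B|\le2$ and $\|\nabla^2B\|\le2$, we obtain $|h|\le5$ and $\|\nabla^2h\|\le5$. This proves the stated bounds on $p$, which is clearly even.

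Let $L_q(m)=\langle s_m,\ln(q/\varphi)\rangle$. Then
$$\pi_q=L_q-\theta H+\text{const},\qquad|\pi_q-L_q|\le1,\qquad F(\varphi)\le1.\tag{7}$$

Let $D_x$ be the closed disc of radius $2$ about $x$, and let $U=\bigcup_{x\in\pm\mathcal X}D_x$. These discs are disjoint. Every $u\in U$ has $|u|^2/2\ge R^2/9$ and $|u|\le0.52R$.

Say that $m$ *skips* $y\in\mathcal X$ if $m\notin U$, or if $m\in D_x$ for some $x\in\mathcal X$ with $x\prec y$. We have $H\le2/e+o(1)$ outside $U$, $H\le G_x+o(1/n)$ on $D_x$, and $H(y)=G_y+o(1/n)$. Hence
$$m\text{ skips }y\quad\Longrightarrow\quad H(y)-H(m)\ge\frac1{4n}.\tag{8}$$

Call a mixture *confined* if its support consists of at most $2^n$ points of $U$ and possibly the origin. Let $w_0$ denote the weight of the origin.

**Lemma 5.** *We have $F(\varphi)\ge F^*+\theta^2/150$. Every confined mixture satisfies $F(q)\ge F(\varphi)-1/R$ and*
$$(1-w_0)R^2/9\le F(q)+n+1.\tag{9}$$

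*Proof.* Take $|m|=1$ and $\gamma=\theta/16$. Then $H(m)-H(0)=1-e^{-1/4}-o(1)\ge0.22$. By (2) and (3), moving from $\varphi$ towards $s_m$ with step $\gamma$ lowers $F$ by at least
$$0.22\,\theta\gamma-(e-1)\gamma^2\ge\theta^2/150.$$

By (4), $L_q(u)\ge\ln w_u+|u|^2/2$ for each support point $u$. Average this with weights $w_u$, use (7), and bound the entropy of the weights by $\ln(2^n+1)\le n$. This gives (9).

Finally, suppose $F(q)\le F(\varphi)\le1$. Then $1-w_0\le9(n+2)/R^2$, and (2) gives
$$F(q)\ge F(\varphi)+\langle q-\varphi,\ln(\varphi/p)\rangle\ge F(\varphi)-2(1-w_0)\ge F(\varphi)-1/R.\qquad∎$$

### B.4 Consequences of correction

For a confined mixture and $x\in\pm\mathcal X$, define
$$\ell_x=\max\{\ln w_u+|u|^2/2:\ u\in D_x\cap\operatorname{supp}q\}.$$
Call $x$ *absent* if this set is empty, and then put $\ell_x=-\infty$. Call $x$ *on* if $\ell_x\ge-\Delta$. A point may be neither absent nor on.

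**Lemma 6.** *Let $q$ be confined with $W(q)\le K$, and let $m$ minimize $\pi_q$ up to $n^{-2}$. For $x,y,y'\in\mathcal X$:*

- *(a) If $x$ is on and $x\to y$, then $y$ is absent.*
- *(b) If $m$ skips $y$ and every $x$ with $x\to y$ is absent, then $y$ is on.*
- *(c) Suppose $y'\prec y$ are in the same level and $m\in D_{y'}$. If all points preceding $y$ in that level are absent, then $y$ is on.*

*Proof.* By (7), every support point satisfies $\ln w_u+|u|^2/2\le L_q(u)\le K+1$. Therefore
$$\ell_x\le\Delta\ \text{ for all }x\in\pm\mathcal X,\qquad1-w_0\le2^ne^{K+1-R^2/9}=o(1/n).\tag{10}$$
With the convention $\max\emptyset=-\infty$, define
$$\lambda(z)=\max_{u\in\operatorname{supp}q\setminus\{0\}}\big(\ln w_u+u\cdot z-|u|^2/2\big),\qquad\Lambda(y)=\max_{x\in\pm\mathcal X}\big(\ell_x+\kappa(x,y)\big).$$
By (4),
$$L_q\ge\max\{\ln w_0,\lambda\},\qquad\ln(q/\varphi)\le\ln(1+2^ne^\lambda).\tag{11}$$
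For $u\in D_x$ and $z\in D_y$ we have $|\kappa(u,z)-\kappa(x,y)|\le2|z-u|+4|x|\le5R$. Hence
$$\Lambda(y)-5R\le\lambda(z)\le\Lambda(y)+5R\qquad(z\in D_y).\tag{12}$$

Every support point has score at most $K$, and $m$ has score at most $K+1$. By (7), (11) and (12),
$$D_y\text{ contains }m\text{ or a support point}\quad\Longrightarrow\quad\Lambda(y)\le K+2+5R\le\Delta.\tag{13}$$
If $x$ is on and $x\to y$, then (G1) gives $\Lambda(y)\ge M-\Delta>\Delta$. This proves (a).

Now suppose that $m$ skips $y$. Near-optimality of $m$, together with (7), (8), (10) and (11), gives
$$L_q(y)\ge\ln w_0+\frac\theta{4n}-\frac1{n^2}\ge\frac\theta{5n}.\tag{14}$$
We claim that $\Lambda(y)\ge-\Delta$. Otherwise (12) gives $2^ne^{\lambda(y+z)}\le e^{-\Delta/2+R|z|}$ for every $z$. Let $Z\sim\varphi$, so that $\Pr(|Z|>a)=e^{-a^2/2}$. Splitting at $|Z|=\Delta/(4R)$ and applying Cauchy–Schwarz,
$$L_q(y)\le e^{-\Delta/4}+\mathbb E\big[(1+R|Z|)\mathbf 1_{|Z|>\Delta/(4R)}\big]\le e^{-\Delta/4}+3Re^{-\Delta^2/(64R^2)}.$$
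This is $o(1/R)$ because $\Delta/R=\Omega(R^{1/7})$, which contradicts (14).

Let $x$ attain the maximum defining $\Lambda(y)$. Then either $x=y$ or $x\to y$, because by (G2) and (10) every other term is at most $\Delta-M<-\Delta$. Moreover $x$ is not absent. If $x=y$, then $y$ is on. This proves (b).

In (c), $m$ skips $y$, and the only alternative to $x=y$ is that $x$ lies in the preceding level. In that case (G3) gives $\Lambda(y')\ge M-\Delta>\Delta$, contradicting (13). ∎

### B.5 Main result

**Proposition 7.** *In a $K$-corrected run from $\varphi$, we have $m_t\in U$ for all $t\le2^n$.*

*Proof.* Suppose that $T\le2^n$ is the first time with $m_T\notin U$. Then $q_0,\dots,q_T$ are confined, so Lemma 6 applies to each of them. Among the times $t\le T$ at which $m_t$ skips every point in levels $k+1,\dots,n$, let

- $E_k$ be those at which all of level $k$ is absent;
- $O_k$ be those at which $a_k$ is on.

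We use repeatedly that, by (i), an absent point stays absent until the oracle selects a mean in its disc.

*Step 1: $T\in O_1$, and each time in $O_k$ is preceded by a time in $E_k$.* The output $m_T$ skips every point, and no arrow enters $a_1$. So $a_1$ is on at time $T$ by Lemma 6(b). Before any time in $O_k$, the oracle must have selected a disc of level $k$. The first such time lies in $E_k$.

*Step 2: $O_k\subseteq E_{k+1}$ and $E_k\subseteq O_{k+1}$ for $k<n$.* The first inclusion follows from Lemma 6(a). The second follows from Lemma 6(b), since the only arrows into $a_{k+1}$ come from $a_k$ and $c_k$.

*Step 3: if $t\in E_k$, $t'\in O_k$ and $t<t'$, there are times $t<t_1<t_2<t'$. When $k<n$, they can be chosen with $t_1\in E_{k+1}$ and $t_2\in O_{k+1}$.*

Let $t_2\in[t,t')$ be the first time at which the oracle selects $D_{a_k}$. At that time $a_k$ is absent. So $b_k$ is on by Lemma 6(c), and $c_k$ is absent by Lemma 6(a). If $k<n$, Lemma 6(b) now gives $t_2\in O_{k+1}$.

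Since $b_k$ is absent at $t$ and on at $t_2$, there is a first time $t_1\in[t,t_2)$ at which the oracle selects $D_{b_k}$. Both $a_k$ and $b_k$ are then absent, so $c_k$ is on by Lemma 6(c). In particular $t_1>t$. If $k<n$, Lemma 6(a) gives $t_1\in E_{k+1}$.

*Step 4: counting.* We claim that for each $k$ there are times
$$e_1<o_1<\dots<e_N<o_N,\qquad e_j\in E_k,\quad o_j\in O_k,\quad N=2^{k-1}.$$
Step 1 gives the case $k=1$. By Steps 2 and 3, each pair $(e_j,o_j)$ yields four increasing times in $[e_j,o_j]$, lying in $O_{k+1},E_{k+1},O_{k+1},E_{k+1}$ respectively. Concatenate these, prepend a time in $E_{k+1}$ using Step 1, and delete the last time. This gives $2N$ pairs for level $k+1$.

At level $n$, Step 3 gives four distinct times for each of the $2^{n-1}$ pairs. Hence $T+1\ge2^{n+1}$, a contradiction. ∎

**Proof of Theorem 1.** By Proposition 7 and (i), $q_t$ is confined for $t\le2^n$. Lemma 5 then gives (1), since $1/R\le\theta^2/150-\theta^2/200$ for large $n$. ∎

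**Proof of Corollary 2.** We first show that a mixture with $w_0\ge3/4$ and $g^A\le g$ has $W\le8$. We may assume $W\ge0$. Since $L_q(0)=-D^{KL}(\varphi\|q)\le0$, we have $\pi_q(0)\le1$, so $F\le1+W/4$. All scores are at least $\ln w_0-1\ge-2$, so $g\le F+2$. Thus
$$W=F+g^A\le2F+2\le4+W/2,$$
which gives $W\le 8$.

We now show by induction that, through iteration $2^n$, every iterate is confined and has $w_0\ge3/4$. Consider the iterates so far at which the method uses the oracle's output. They have $W\le8\le K$, and all intervening steps only reweight the support. They therefore form a $K$-corrected run from $\varphi$. By Proposition 7 every added mean lies in $U$, so the next iterate is confined.

It remains to check the weight of the origin. In case (b), $F\le1$ throughout, and (9) suffices. In case (a) there are three possibilities.

- A forward step with $\gamma\le1/5$ starts from $F\le W\le8$. So $w_0=1-o(1)$ before the step by (9), and $w_0\ge3/4$ after it.
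- Any other forward step ends with $F\le8+R^2/100$. Then (9) gives $1-w_0\le0.09+o(1)$.
- An away step from $v$ has $g^A>g\ge0$ and
$$g^A=\sum_uw_u\big(W-\pi_q(u)\big)\le(1-w_v)(g^A+g).$$
This forces $w_v<1/2$. So $v\ne0$, and $w_0$ does not decrease.

This completes the induction, and Lemma 5 gives (1). ∎

### B.6 Guarded boosting

**Proof of Theorem 3.** From the explicit form of $\bar s$, we have $S=O_d(R^d)$ and $\int|z|\,r(z)\,dz=O_d(R)$. By (4), $|\ln(q/\varphi)(z)|\le R|z|+R^2/2$. Hence $|\Phi(q)|=O_d(R^2)$ for every mixture. Backtracking terminates by (2) and (3).

Fix a round. Write $q=q_t$, $s=s_{m_t}$, $\gamma=\gamma_t$, and
$$f=\ln\Big(1+\frac{\gamma s}{(1-\gamma)q}\Big)\ge0.$$
Then $\ln q'=\ln q+f+\ln(1-\gamma)$. Since $r\ge s/S$ and $\gamma\le1/2$,
$$\Phi(q')-\Phi(q)\ge\langle s,f\rangle/S-2\gamma.\tag{15}$$

If $\gamma<1/2$, the trial point $\hat q=(1-2\gamma)q+2\gamma s$ was rejected. Using (2), $\langle q,\ln(\hat q/q)\rangle\le0$ and $\ln(1+2x)\le2\ln(1+x)$,
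$$\gamma g_t<D^{KL}(\hat q\|q)\le2\gamma\,\langle s,\ln(1+2\gamma s/q)\rangle\le4\gamma\langle s,f\rangle .$$
Thus
$$\gamma_t<1/2\quad\Longrightarrow\quad\langle s,f\rangle\ge g_t/4.\tag{16}$$

The objective never increases. For $\eta>0$, the rounds with $F(q_t)-F^*\in(\eta,2\eta]$ are therefore consecutive. In these rounds $g_t>\eta$, and $F$ falls by at most $2\eta$ in total. This has two consequences.

- The sufficient decrease test gives $\sum\gamma_t\le4$. In particular, at most $8$ of these rounds have $\gamma_t=1/2$.
- The guard implies that accepted corrections lower $\Phi$ by at most $2R^2$ in total.

Let $N$ count the rounds in this range with $\gamma_t<1/2$. Summing (15) and using (16),
$$\frac{N\eta}{4S}\le2\sup_q|\Phi(q)|+8+2R^2=O_d(R^2).$$
So the range contains at most $8+O_d(R^{d+2}/\eta)$ rounds. Summing over $\eta=2^j\varepsilon$ for $0\le j<\lceil\log_2((F(q_0)-F^*)/\varepsilon)\rceil$ proves the theorem. ∎
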